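# How many passes does the weighted p-centre problem need?

Claude

*Autonomous unpublished manuscript*

The greedy heuristic of Dyer and Frieze for the weighted p-centre problem scans the points p times. We ask how many passes are needed to come within a fixed factor ρ of the optimum in an arbitrary metric space. Centres are chosen from the input, distances can be evaluated only between stored points, and the number of stored points may not grow with the length of the input. Let α be the largest ratio between weights. We show that the answer is O(1) for ρ > 3, is Θ(min(log p, log α)) for 1+√3 < ρ < 3, and is Θ(min(p, log α)) for 2 < ρ < 1+√3. For one pass and unrestricted p, the threshold is min(4, 1+α). Our heuristics store O(p) points, except the one making O(log p) passes, which stores exponentially many. The lower bounds allow randomisation.

p-centre problem * streaming algorithms * lower bounds

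## 1. Introduction

Let V be a set of n > p points in a metric space (X, d), with positive weights w(v). The weighted p-centre problem is to find a set S ⊆ X of at most p points which minimises

$$F(S)=\max_{v\in V} w(v)\,d(v,S).$$

Write F₀ for the optimal value, and α for the largest weight divided by the smallest. A heuristic has *ratio* ρ if it always returns a set S ⊆ V with |S| ≤ p and F(S) ≤ ρF₀.

Dyer and Frieze [4] start from a heaviest point and repeatedly add the worst-served point. This has ratio min(3, 1+α). It need remember little more than its centres, but it must look through V again for each of them. We ask whether these repeated scans are necessary.

We use the usual streaming model for metric spaces. The points form a list in a fixed but arbitrary order, and a *pass* reads the list with its weights. A heuristic with *storage* K holds at most K points at a time, including the one being read. It can evaluate distances only between points which it holds.

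For equal weights one pass is enough. Charikar et al. [2] obtained ratio 8, and McCutchen and Khuller [6] and Guha [5] obtained 2+ε, with storage O(p) for fixed ε. There are also heuristics using few passes when the choice of centres is constrained, for example [3]. The weighted problem is now often called priority k-centre [1]. Plesník [9] achieved ratio 2 for it by guessing F₀ and repeatedly selecting the heaviest uncovered point, which again takes a pass for each centre. We know of no earlier bounds on the number of passes that weights make necessary.

We determine this number up to factors depending only on ρ. For p ≥ 2, α ≥ 2 and storage bounded independently of n, it is as follows.

| Ratio | Passes necessary and sufficient | Storage we use |
|---|---|---|
| ρ > 3 | Θ(1) | O(p) |
| 1+√3 < ρ < 3 | Θ(min(log p, log α)) | $2^{O(p\log^2 p)}$ |
| 2 < ρ < 1+√3 | Θ(min(p, log α)) | O(p) |

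Thus the constant 3 of [4], although it can be improved in polynomial time, is exactly the infimum of the ratios attainable in a number of passes independent of p and α.

Section 2 treats a single pass, Section 3 gives the upper bounds in the table, and Section 4 the lower bounds. The constant 1+√3 has a simple source. Suppose that the heaviest point h of an optimal cluster has not been found. A member of the cluster which is lighter by a factor γ serves h with ratio 1+γ. A nearby substitute for h, from outside the cluster, serves that member with ratio 1+3/γ. These agree when γ = √3.

Our heuristics are deterministic. Our lower bounds hold even when X = V, and apply to randomised heuristics which succeed with probability at least 1/2. They allow unlimited computation and unlimited memory for numbers, and allow centres to be named by their positions in the list.

## 2. A one-pass heuristic

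Call u(v) = 1/w(v) the *radius* of v. In all the heuristics we fix 0 < ε ≤ 1/10 and round the radii up to powers of 1+ε. This changes F and α by a factor of at most 1+ε. Put $c=\lceil\log_{1+\varepsilon}6\rceil$.

At *scale* r, two points v, v′ *meet* if d(v,v′) ≤ r(u(v)+u(v′)). If also u(v) ≤ u(v′), then v *dominates* v′, and in that case d(v,v′) ≤ 2ru(v′). A set is *independent* if no two of its points meet.

An optimal solution partitions V into at most p *clusters*. If r ≥ F₀, any two points of a cluster meet, so an independent set has at most p points.

Following [9], we *thin* a set T by examining its points in order of nondecreasing radius, keeping each one which meets no point already kept. The result T* is independent and dominates T.

The next heuristic handles the unknown scale by the method of [5,6]. Let Q = (1+ε)^j be the least power of 1+ε which is at least 1+1/ε. Let r₀ be the least value of d(v,v′)/(u(v)+u(v′)) over pairs among the first p+1 points, so that 0 < r₀ ≤ F₀. We run j copies of the following in parallel, starting at the scales r₀(1+ε)^i for 0 ≤ i < j.

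**Heuristic A**

(0) Set T ← ∅ and I ← ∅.

(1) Take the next input point v. If v meets no point of I, add it to I. If no point of T dominates v, add v to T and delete every t ∈ T which meets v and has u(t) ≥ 3u(v).

(2) If |I| > p, |T*| > p or |T| > cp, put the points of T* at the front of the remaining input, set r ← Qr and go to (0). Otherwise go to (1), unless the input is exhausted.

We use the copy whose final scale r₁ is least, and return T* if α ≥ 3 and I otherwise.

**Theorem 1.** *For each fixed η > 0, ratio min(4, 1+α)+η is attainable in one pass with storage O(p).*

**Proof.** Two points of T which meet have distinct radii, differing by a factor of less than 3. Hence |T| ≤ cp when r ≥ F₀, and a restart can occur only when r < F₀. The least scale r₀(1+ε)^i which is at least F₀ is therefore never passed by the copy to which it belongs. So r₁ < (1+ε)F₀. In each copy, T and the points waiting to be read again number at most cp+1 together, which gives the storage bound.

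Consider the work done at one scale r. We claim that each point t which has entered T lies within 2ru(t) of a point of T* of no larger radius. This is clear if t is still in T. If t was deleted by v, induction on the radius gives the distance bound

$$r(u(t)+u(v))+2ru(v)\le 2ru(t).$$

Consequently each point v processed at this scale is within 4ru(v) of a point of T* of no larger radius.

Following these links through the restarts, we find for every v ∈ V a point v′ processed at the final scale, with u(v′) ≤ u(v) and

$$d(v,v')\le 4r_1u(v)(Q^{-1}+Q^{-2}+\cdots)\le 4\varepsilon r_1u(v).$$

Hence F(T*) ≤ (4+4ε)r₁. Since v′ meets a point of I, also F(I) ≤ (1+α+4ε)r₁. Taking ε small completes the proof. ∎

This bound is tight for every α.

**Theorem 2.** *Let α ≥ 1 and ρ < min(4, 1+α). For all sufficiently large p, no one-pass heuristic with storage o(n) has ratio ρ on instances with weight ratio α.*

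**Proof.** Choose L ≥ 1 so that $\beta=\alpha^{-1/L}$ satisfies 3+β > ρ. A *plain component* consists of blocks Z, B₀, …, B_L, listed in that order, each of N ≥ 2 points. The radius is α in Z and αβ^j in B_j. Points of Z are at distance α from each other, and all other pairs are at distance u(v)+u(v′).

We make two changes. First, choose z ∈ Z and put d(z,v) = u(v) for v ∉ Z. Second, to make the component *defective*, choose j < L and x ∈ B_j. Put d(x,z) = 3u(x), and d(x,v) = 3u(x)+u(v) for v in blocks after B_j.

These are shortest-path distances in the following graph. Join all pairs in Z by edges of length α, and join z to each v ∉ Z∪{x} by an edge of length u(v). If there is a point x, join it to each y ≠ x, z in Z∪B₀∪⋯∪B_j by an edge of length u(x)+u(y).

Take q = ⌊p/3⌋ pairs of components, with distance 4α between components. Choose z in every component, and make one component of each pair defective. All choices are uniform and independent. Using the points z and x as centres shows that F₀ ≤ 1.

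Fix the random choices of the heuristic, and run it on the instance in which all components are plain. Our changes affect only distances from a point z or x to later blocks. So the run is unchanged unless one of these points is held at the end of its block, which has probability at most 3qK/N. The output of the plain run contains a point z with probability at most p/N.

At least q − p/4 pairs contain a component which receives at most one centre. If it receives none, then F ≥ 4. If its centre lies in Z∪B₀ and is not z, then F ≥ 1+α, because of B_L. If its centre lies in $B_{j+1}$, then with probability 1/(2L) the component has its point x in B_j, and F ≥ 3+β. Thus the probability of success is at most

$$(3qK+p)/N+(1-1/(2L))^{q-p/4}.$$

This is less than 1/2 when p, and then N, are large. ∎

## 3. Heuristics using several passes

Each heuristic of this section begins with Heuristic A. We call the points of its final set T* *anchors*. We then try the scales r₁(1+ε)^i, 0 ≤ i ≤ c, in parallel. Any run which exceeds the bounds proved below is abandoned, and a last pass selects the best of the solutions found.

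One of these scales satisfies F₀ ≤ r < (1+ε)F₀. We need analyse only this one, and we choose the unit of distance so that r = 1. By the proof of Theorem 1, every v ∈ V has an anchor a(v) with

$$u(a(v))\le u(v),\qquad d(v,a(v))\le 5u(v). \tag{3.1}$$

### 3.1. Ratios above 3

We let the heuristic of [4] add many centres in each pass. The difficulty is to give it a suitable start. Call an anchor s *safe* if no anchor t has u(t) < u(s)/2 and d(s,t) ≤ 4u(s). (Similar descents through geometrically decreasing radii appear in [1,7].) Put $R_i=3+12\cdot2^{-i}$.

**Heuristic B**

(0) Obtain S by thinning the set of safe anchors.

(1) For i = 1, …, q, make a pass, adding each point v to S if d(v,S) > R_i u(v) when it is read.

**Theorem 3.** *For each fixed ρ > 3, ratio ρ is attainable in O(1) passes with storage O(p).*

**Proof.** From an unsafe anchor we may move to one which shows it to be unsafe. Repeating this leads from any anchor a to a safe anchor of no larger radius, within distance 8u(a). So after Step (0), F(S) ≤ 5+8+2 = R₀. Clearly F(S) ≤ R_i after pass i. It remains to show that S stays independent, so that |S| ≤ p.

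Suppose that v is added in Step (1), and meets a point s already in S. Then 3u(v) < d(s,v) ≤ u(s)+u(v), so u(s) > 2u(v). There are two cases, the second of which follows the argument of [4].

(a) s was chosen in Step (0). By (3.1), u(a(v)) < u(s)/2 and d(s,a(v)) ≤ u(s)+6u(v) < 4u(s). This contradicts the safety of s.

(b) s was added in pass i. Just before it was added,

$$R_iu(s)<d(s,S)\le d(s,v)+d(v,S)\le u(s)+(1+R_{i-1})u(v).$$

Since $1+R_{i-1}=2(R_i-1)$, this gives u(s) < 2u(v), again a contradiction.

Taking q large and ε small completes the proof. ∎

### 3.2. Ratios above 2

Here we need only Plesník's rule [9], applied to one radius at a time.

**Heuristic C**

(0) Set S ← ∅.

(1) While some point is not dominated by S, consider the undominated points of least radius, and add a maximal independent set of them to S.

**Theorem 4.** *For each fixed ρ > 2, ratio ρ is attainable in O(min(p, 1+log α)) passes with storage O(p).*

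**Proof.** One repetition takes one pass, since we can start the independent set afresh whenever an undominated point of smaller radius appears. The new points have larger radius than the old ones and are not dominated by them, so S stays independent. Each repetition adds a point and disposes of one value of the radius. At the end, F(S) ≤ 2. ∎

### 3.3. Ratios above 1+√3

Say that a set S *covers* v if d(v,S) ≤ (1+√3)u(v). Call v *inactive* if some anchor a has u(a) ≤ u(v)/6 and d(v,a) ≤ 2u(v), and *active* otherwise. Since 2+(1+√3)/6 < 1+√3, induction on the radius shows that a set which covers the active points covers V.

If h and v lie in one cluster and u(v) ≥ 6u(h), then d(v,a(h)) ≤ u(v)+6u(h) ≤ 2u(v), so v is inactive. We therefore ignore the inactive points, and *each cluster now contains at most c different radii*.

A *net* of a set W is found in one pass by keeping each point of W unless it meets a kept point of equal radius. The net dominates W. It contains at most one point of each radius from each cluster, and so has at most cp points.

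**Heuristic D**

(0) Set T ← ∅.

(1) Choose P ⊆ T with |P| ≤ p. Find a net M of the points not dominated by P, and add M to T.

(2) Choose S ⊆ T with |S| ≤ p. Find a net M′ of the points not covered by S. If |S|+|M′| ≤ p, return S∪M′. Otherwise add M′ to T and go to (1).

All sequences of choices are followed in parallel. Any set returned covers V.

**Theorem 5.** *For each fixed ρ > 1+√3 and all p ≥ 2, ratio ρ is attainable in O(log p) passes with storage $2^{O(p\log^2p)}$.*

**Proof.** After t passes |T| ≤ cpt, so there are at most $(cpt+1)^{pt}$ sequences of choices. It suffices to show that one of them stops within O(log p) rounds, where a round consists of Steps (1) and (2).

Consider the start of a round. For each nonempty cluster C, let h(C) be a point of least radius. Let μ(C) be the least radius in C∩T, or ∞ if C∩T is empty. Call C *settled* if μ(C) ≤ √3 u(h(C)), and let U be the number of unsettled clusters. Let Φ count the pairs (C,u) in which C is unsettled and u < μ(C) is a radius occurring in C. Then U ≤ Φ ≤ cU, and Φ never increases. We show that suitable choices either stop the heuristic or reduce Φ by more than U/(8c).

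Let P contain one point of C∩T of radius μ(C) from each cluster for which μ(C) is finite. Call the points of C∩(P∪M) the *candidates* of C. Those from M have distinct radii less than μ(C), so there are at most c candidates. Any candidate of C covers every v ∈ C with u(v) ≥ μ(C). If C is settled, any candidate covers the whole of C.

For each unsettled C, choose g(C) ∈ P∪M dominating h = h(C). If v ∈ C and u(v) ≥ μ(C), then u(v) > √3 u(h), and so

$$d(v,g(C))\le u(v)+u(h)+2u(h)\le(1+\sqrt3)u(v). \tag{3.2}$$

There are two cases.

(a) More than U/2 unsettled clusters have g(C) ∈ C. Each of these is settled once M is added to T, so Φ falls by more than U/2.

(b) At least U/2 unsettled clusters have g(C) ∉ C. Mark each cluster with probability 1/2, and let each cluster with candidates select one uniformly, all independently. Call an unsettled cluster C *spare* if it is unmarked and g(C) is selected by a marked cluster. If g(C) ∉ C, this has probability at least 1/(4c). Fix an outcome with at least U/(8c) spare clusters.

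Let S consist of the points selected by the clusters which are not spare. Then |S| ≤ p − U/(8c), and S contains g(C) for every spare C. By (3.2) and the properties of candidates, any point not covered by S lies in an unsettled cluster C and has radius less than μ(C). So each point of M′ removes a different pair from the count Φ. If |M′| ≤ U/(8c), the heuristic stops. Otherwise Φ falls by more than U/(8c).

Thus each unsuccessful round multiplies Φ by less than 1 − 1/(8c²), and a round with Φ = 0 is successful. Initially Φ ≤ cp, so O(log p) rounds suffice. ∎

## 4. Lower bounds for several passes

**Theorem 6.** *Fix p and α ≥ 2. Suppose that a heuristic with storage $n^{o(1)}$ has ratio ρ on all instances with weight ratio at most α.*

*(a) If ρ < 1+√3, it needs at least ⌊L/3⌋ passes, where $L=\min(p,\lfloor\log_{\sqrt3}(\alpha/2)\rfloor)$.*

*(b) If ρ < 3, it needs at least ⌊L/k⌋ passes, where $L=\lfloor\log_2\min(p+1,\alpha/2)\rfloor$ and k depends only on ρ.*

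With Theorems 3–5, this gives the table in Section 1. The argument is in the spirit of pointer chasing [8]. Every good solution must contain a special point near the top of a tree, and a pass can advance only a bounded number of levels towards it.

### 4.1. The instances

We may assume that L ≥ 1. Both parts use a rooted tree with leaves at level 0 and root at level L.

- For (a), the tree is a path, γ = √3 and τ = 1+√3.
- For (b), it is a complete binary tree, γ = 2 and max(2,ρ) < τ < 3.

Put λ = (γ+1)/(γ−1). In both cases 2 < τ ≤ 1+γ ≤ 3 ≤ λ and τ < λ. Let k be the least integer with $\lambda(1-\gamma^{-k})\ge\tau$. Then k ≥ 2, and k = 3 in case (a).

We take p to be the number of non-leaf nodes. Larger p is handled by adding points of radius 1 at a fixed, very large distance from everything else, each of which must be a centre.

Let m ≥ 3 and N ≥ 2. Take a set of *indices* with *ranks* 1, …, m, exactly $N^{m-a}$ of which have rank at least a. The single index of rank m is *special*.

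Each node e has a *group* G_e of *ordinary* points, one for each index. The exceptions are that a leaf uses only the special index, and the root uses all the others. The points of a group at level j have radius γ^j. A point inherits its level from its node, and its rank from its index. An ordinary point with the special index is a *needle*. We say that v is *below* v′ if its node is a proper descendant of the node of v′.

For distinct ordinary points v, v′ with radii u ≤ u′, define

$$\delta(v,v')=\begin{cases}2u&\text{if they are in the same group, or in sibling groups with the same index,}\\ \lambda(u'-u)+\kappa(v,v')\,u&\text{if } v \text{ is below } v',\\ \infty&\text{otherwise.}\end{cases}$$

Here κ(v,v′) is 0 if v has greater rank than v′, is 3 if both are needles, and is 2 otherwise. Set

$$d(v,v')=\min(\delta(v,v'),\,\tau u').$$

Call the pair *capped* if d(v,v′) = τu′. Points whose levels differ by k or more are capped. Since λ(u′−u) ≥ u+u′ when u′ ≥ γu, we always have

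$$d(v,v')\ge u+u',\qquad d(v,v')\ge\tau(u'-u). \tag{4.1}$$

**Lemma 1.** *d is a metric on the ordinary points.*

**Proof.** Let z be a third point, and put Σ = d(v,z)+d(z,v′). If either of these two pairs is capped, the second inequality of (4.1), applied to the other pair, gives Σ ≥ τu′. If u(z) ≥ u′, the first inequality gives Σ ≥ 3u′. So we may assume that both distances are given by δ, and that z is below v′. Three cases remain.

(i) u(z) > u. Then v is below z, and it suffices to show that

$$\kappa(v,v')u\le\kappa(v,z)u+\kappa(z,v')u(z).$$

If κ(z,v′) ≥ 2, this follows from 2γ ≥ 3. If κ(z,v′) = 0, then v′ is not a needle, so κ(v,v′) ≤ 2. If also κ(v,z) = 0, then κ(v,v′) = 0 by comparison of ranks.

(ii) u(z) = u. The groups of v and z are equal or siblings, so v is below v′. We need κ(v,v′) ≤ 2+κ(z,v′). This holds because κ(z,v′) ≥ 2 whenever v′ is a needle.

(iii) u(z) < u. Then z is below both points, so v is below v′ or in its group. Hence

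$$\Sigma\ge\lambda(u'-u)+2\lambda(1-1/\gamma)u\ge\lambda(u'-u)+3u\ge\delta(v,v').\qquad∎$$

Next we add the optimal centres, together with decoys for them. For each non-leaf node e, and each index i of rank at least 2, add a *hub* with node e and index i. Its radius is twice that of G_e. We *attach* it to

- the points with index i in the groups of the children of e, and
- the points of G_e whose rank is less than that of i.

An attachment to y is an edge of length u(y). Extend d by shortest paths. Any two points y, y′ attached to one hub have d(y,y′) = u(y)+u(y′), so distances between ordinary points do not change. A shortest path therefore needs a hub only at its ends.

Let X = V consist of all ordinary points and hubs. A *block* is a group, or the set of hubs of one node.

Two hubs of a node e at level j are exactly 2γ^j apart. Indeed, they share an attached point of rank 1, and all their shared attached points lie in G_e. A route through two different attached points has length at least $4\gamma^{j-1}\ge2\gamma^j$, by (4.1).

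Every ordinary point is attached to one of the p special hubs, and every other hub is within its own radius of one. Hence F₀ ≤ 1. The weight ratio is 2γ^L ≤ α.

### 4.2. What a good solution contains

**Lemma 2.** *If |S| ≤ p and F(S) < τ, then S contains a point with the special index at a level greater than L−k.*

**Proof.** Say that x *serves* v if d(x,v) < τu(v). Suppose that an ordinary point y serves a different ordinary point v. The pair is not capped, and by (4.1) y is not at a higher level than v. If y is below v, their levels differ by less than k. Also κ(y,v) ≠ 3, since

$$\lambda(u(v)-u(y))+3u(y)\ge3u(v). \tag{4.2}$$

In case (a) we have κ(y,v) ≠ 2 as well, since λ = 2+√3 and u(y) ≤ u(v)/√3 give

$$\lambda(u(v)-u(y))+2u(y)\ge(1+\sqrt3)u(v).$$

Suppose next that a hub serves an ordinary point v through an attached point y ≠ v. Then u(y)+d(y,v) < 3u(v). By (4.1) and (4.2), y is below v and has greater rank, so v is not a needle.

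It follows that a needle can be served only by a point of its own group, the needle of its sibling, the special hub of its parent, or, in case (b) alone, an ordinary non-needle below it.

(a) There are p needles, and no point serves two of them. So S consists of special hubs and ordinary points outside the root group. Let v be a point of rank m−1 in the root group. An ordinary point of S which serves v has κ = 0, and so is a needle at a level greater than L−k. A special hub which serves v does so through an attached point at a level greater than L−k, and the hub's own level is no smaller.

(b) Form S′ from S by deleting the non-special hubs, and replacing each special hub by the needle of a child of its node. Then S′ still serves every needle.

For a node e, let b(e) be the number of non-leaf nodes in its subtree, and s(e) the number of points of S′ in that subtree. Let x(e) be 1 if S′ contains the needle of e, and 0 otherwise. Let y(e) be 1 if S′ contains a non-needle in the subtree, and 0 otherwise. We claim that

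$$s(e)\ge b(e)+x(e)+y(e). \tag{4.3}$$

This is clear for a leaf. If e has children f and g, both their needles are served, so

$$x(f)+x(g)+\min(y(f),y(g))\ge1. \tag{4.4}$$

Adding (4.3) for f and g, and using (4.4), we obtain

$$s(e)\ge b(e)+\max(y(f),y(g))+|S'\cap G_e|\ge b(e)+x(e)+y(e).$$

At the root b(e) = p, so y(e) = 0. By (4.4), S′ then contains a needle at level L−1. Hence S contains such a needle or the special hub of the root. ∎

### 4.3. What a pass reveals

**Lemma 3.** *Let B be a block at level j ≥ 2, and let x ∉ B.*

*(i) Distinct points of B are at distance 2γ^j.*

*(ii) If x has level less than j−k, all points of B are equally far from x.*

*(iii) If x has rank a, all points of B of rank at least a+2 are equally far from x.*

**Proof.** We have already seen (i). Let Y be {x} if x is ordinary, and the set of points attached to x if it is a hub. It suffices to prove the equalities in (ii) and (iii) for each y ∈ Y in place of x.

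In (ii), the distance from y to every ordinary point at level j−1 or j is capped. Every hub at level j has attached points at both these levels and no others. The claim follows.

In (iii), y has rank at most a. So, within any one group, all points of rank greater than a are equally far from y. This deals with the case in which B is a group. A hub of e of rank at least a+2 is attached to all points of G_e of rank at most a. Its other attached points have rank greater than a, and include at least one from G_e and one from each child's group. Its distance from y is therefore independent of its index. ∎

**Proof of Theorem 6.** Suppose that the heuristic makes q < ⌊L/k⌋ passes, so that kq ≤ L−k. List the blocks in order of nonincreasing level, each in an independent uniformly random order. Fix the random choices of the heuristic.

Call the reading of one block a *step*, and number the steps 1, …, J through all the passes. The number J does not depend on m or N, and we take m = 2J+3.

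A step in pass t is *open* if its block has level at most kt. Before step b, we reveal the positions of all points of rank less than 2b. If the step is open, we also reveal the whole order of its block. Step b is *lucky* if it is not open and ends with the heuristic holding a point of its block of rank greater than 2b.

We claim that, if no earlier step was lucky, the revealed information determines everything the heuristic sees in step b. Each point held at the start was read in an open step or has rank at most 2b−2, and so has been identified. This proves the claim if step b is open.

Otherwise its block has level j > kt. Because of the order of the list, all earlier open steps belong to earlier passes, and their levels are at most k(t−1) < j−k. The unidentified points of the block have rank at least 2b and equal weights. By Lemma 3, their distances to the held points and to the rest of the block do not depend on their identities. This proves the claim.

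Given the revealed information, these unidentified points are in uniformly random order. A specified one has rank greater than 2b with probability at most 1/N. So step b is the first lucky step with probability at most K/N.

If no step is lucky, the revealed information also determines the output. No block at a level greater than L−k is ever open, so an output position in such a block has the special index with probability at most 1/N. Since F₀ ≤ 1 and ρ < τ, Lemma 2 bounds the probability of success by (JK+p)/N.

Finally, n is bounded by a polynomial in N, so $K=N^{o(1)}$. The probability of success thus tends to zero as N grows. This completes the proof. ∎

## 5. Comments and conclusions

In polynomial time, weights make no difference to the best ratio for the p-centre problem [9]. We have shown that they make a large difference when the points must be read in sequence. Without weights, every ratio above 2 takes one pass. With unrestricted weights, every ratio below 3 takes a number of passes which grows with p. Below 1+√3 at least ⌊p/3⌋ are needed, so finding one centre in each pass is within a constant factor of the best possible.

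Heuristics A, B and C are simple and run in polynomial time. Heuristic D does not when p is part of the input, since it searches for choices which depend on the optimal clusters. We do not know whether O(log p) passes suffice for 1+√3 < ρ < 3 with storage polynomial in p. Nor have we determined the number of passes at the boundary values ρ = 2, 1+√3 and 3.

Finally, the lower bounds concern arbitrary metrics which are accessible only through distance evaluations. They leave open what can be done in the plane, where a heuristic can use coordinates and place centres outside V.
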